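# An $\Omega(\log n/\log\log n)$ Thinness Barrier for Margin-Preserving Rounding with Negative Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadpour, Goemans, Mądry, Oveis Gharan and Saberi round the Held-Karp relaxation of the asymmetric traveling salesman problem by sampling an $O(\log n/\log\log n)$-thin spanning tree. Their analysis needs a distribution that preserves marginals and is negatively correlated. We show that these two properties force the loss. There are instances that have $O(1)$-thin trees, but on which *every* such distribution yields thinness at least $(1-o(1))\log n/\log\log n$ with high probability. The constant $1$ is optimal.

Further instances give barriers under other hypotheses. If the marginals are at least half of the LP values, pairwise negative correlation already forces thinness $\Omega(\sqrt{\log n/\log\log n})$. If they are merely at most $n^{1/3}$ times the LP values, negative association forces the same bound, and the strongly Rayleigh property forces $\Omega(\log n/\log\log n)$.

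## 1 Introduction

In the asymmetric traveling salesman problem (ATSP), one seeks a cheapest tour through $n$ points whose directed distances obey the triangle inequality. Asadpour et al. [2] obtained the first sublogarithmic approximation ratio, $O(L)$, where throughout
$$L:=\log n/\log\log n.$$
They turn an optimum of the Held-Karp relaxation into a fractional spanning tree $z$. They then sample a tree that is $4L$-*thin*, meaning that it has at most $4L\cdot z(\delta(U))$ edges in each cut $\delta(U)$. Such a tree has a cheap Eulerian augmentation. Their sampler maximizes entropy, but the analysis uses only that the edge marginals are controlled by $z$ and that the edges are negatively correlated.

Much more is known today. Svensson, Tarnawski and Végh [19] found a constant-factor approximation by other means. Anari and Oveis Gharan [1] showed that $\mathrm{poly}(\log\log n)$-thin trees exist, and recent preprints of OpenAI [16] construct $O(1)$-thin trees in polynomial time. For a prescribed laminar family of cuts, constant thinness was obtained by Klein and Olver [12], and with exact marginals by Blauth and Zenklusen [4]. Bansal [3] combined exact marginals and Chernoff-type concentration with constant thinness on the single-vertex cuts.

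One might therefore hope to improve the method of [2] by choosing a better negatively correlated distribution. The lower bounds that we know of concern particular samplers and leave this possibility open. The uniform spanning tree of $K_n$ has maximum degree of order $L$ [13]. Independent rounding needs logarithmic oversampling [9]. For the symmetric TSP, the maximum entropy algorithm has ratio at least $11/8$ [10].

We prove lower bounds for *all* distributions with the relevant properties. Let $p_e$ be the probability that the tree contains $e$. For each row below there is a family of instances on which every distribution meeting the two conditions has at least the stated thinness, with high probability.

| Dependence | Marginals | Thinness | Theorem |
|---|---|---|---|
| Negative correlation | $p\le\frac n{n-1}z$ | $(1-o(1))L$ | 4.1 |
| Chernoff lower tails | $p\ge z/2$ | $\Omega(L)$ | 5.1 |
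| Variance $O(\text{mean})$, e.g. pairwise negative correlation | $p\ge z/2$ | $\Omega(\sqrt L)$ | 5.1 |
| Negative association, also after conditioning on an edge | $p\le n^{1/3}z$ | $\Omega(L)$ | 6.3 |
| Negative association | $p\le n^{1/3}z$ | $\Omega(\sqrt L)$ | 6.3 |

The first bound is sharp including its constant (Theorem 4.2). The other two bounds of order $L$ are matched up to constants by the maximum entropy distribution. We do not know whether the bounds of order $\sqrt L$ are tight.

Each of our instances has a unique Held-Karp optimum. Each also admits a distribution on $17$-thin trees that satisfies all three marginal conditions (Lemma 3.2). Thus it is the dependence condition that rules out thinness.

Theorem 5.1 needs only a chain of cuts. Consequently the guarantee of [3] cannot be extended from single vertices to chains, and that of [4] cannot be supplemented by a bound of the form variance $O(\text{mean})$. The same theorem bounds from below the cost of every Eulerian augmentation, and of its worst shortcutting. We make no claim about the best shortcutting.

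### 1.1 Why Concentration Produces Heavy Cuts

Negative correlation only bounds probabilities from above, so it may seem unable to force a rare event. Suppose, however, that the tree must meet each of $t$ disjoint sets of $k$ edges, all with marginal $1/k$. There are $k^t$ ways to choose one edge from each set, and each has probability at most $k^{-t}$. Hence each has probability exactly $k^{-t}$. We use nested tight sets to arrange that one of these choices lies entirely in a small cut.

Our second argument starts from lower tails. Place edges of small value over a hierarchy of nested intervals. If counts are concentrated, almost every interval has many subintervals whose edges are chosen. Descending through the hierarchy collects many chosen edges over one point. A path with such dyadic chords appears in [1] as an obstruction to reducing effective resistances. Related lower bounds for interval and chain constraints appear in [7, 15], where hard constraints play the role that concentration plays here.

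### 1.2 Degrees in Negatively Associated Graphs

Neither argument applies if the sampler may change the marginals substantially. For that case we prove a general result. A negatively associated random simple graph with a fixed number of edges, average degree at least $1/2$ and polynomially small marginals has unbounded maximum degree (Theorem 6.1).

The reason is that conditioning on an edge displaces only one other edge, while the new edge raises two degrees. Couplings of this kind are familiar from the stochastic covering property [17]. We turn the coupling into an inequality between the generating functions of the degrees, with the help of a covariance estimate in the style of Newman [14].

Section 2 fixes notation, and Section 3 constructs the Held-Karp optima used throughout. Sections 4, 5 and 6 contain the three arguments and can be read independently of one another.

## 2 Notation

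Let $V$ be a set of $n$ points. For $U\subseteq V$, the arcs leaving and entering $U$ are $\delta^+(U)$ and $\delta^-(U)$. In an undirected graph, $\delta(U)$ is the cut of $U$, and $E(U)$ is the set of edges inside $U$. For a vector $x$, we write $x(F)=\sum_{a\in F}x_a$. Logarithms are natural unless a base is shown.

For a random edge set $T$, let $1_e$ be the indicator of $e\in T$, and let $p_e=\mathrm E[1_e]$.

- $T$ is *negatively correlated* if $\Pr[F\subseteq T]\le\prod_{e\in F}p_e$ for every $F$. This is the notion used in [2]. *Pairwise* negative correlation requires it only for $|F|=2$.
- $T$ is *negatively associated* if $\mathrm{Cov}(f(T),g(T))\le0$ whenever $f$ and $g$ are nondecreasing and depend on disjoint sets of edges.

Strongly Rayleigh distributions are negatively associated, and remain so after conditioning on an edge [5]. They include the $\lambda$-random trees of [2], for all weights $\lambda$.

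*With high probability* means that the failure probability is eventually smaller than every fixed power of $1/\log n$, uniformly over the distributions considered. Our lower bounds therefore also hold for the best of polylogarithmically many samples.

## 3 Extreme Points of the Held-Karp Relaxation

The relaxation minimizes $c(x)=\sum_a c(a)x_a$ over all $x\ge0$ satisfying
$$x(\delta^+(v))=x(\delta^-(v))=1\quad(v\in V),\qquad x(\delta^+(U))\ge1\quad(\emptyset\ne U\subsetneq V).$$
For a feasible $x$, put
$$y_{\{u,v\}}=x_{uv}+x_{vu},\qquad z=(1-1/n)\,y,$$
and let $E$ be the support of $y$. The minimum cut of $y$ has value $2$, and
$$y(E)=n,\qquad y(E(U))=|U|-\tfrac12y(\delta(U)).\tag{1}$$
All trees below are spanning trees of $(V,E)$. The *thinness* of $T$ is the maximum of $|T\cap\delta(U)|/z(\delta(U))$ over all cuts, and $T$ is $\alpha$-*thin* if its thinness is at most $\alpha$.

Our examples are most easily described as averages of tours. The following construction turns any such average into a unique optimum.

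**Construction.** Let $H_1,\dots,H_k$, with $k\ge2$, be directed Hamiltonian cycles on a set $W$ of $N\ge3$ vertices. Repetitions are allowed. For each $w\in W$ and each $j$, create vertices $a_j(w)$ and $b_j(w)$, so that $n=(2k+1)N$.

1. Replace each arc $(w,w')$ of $H_j$ by the path $w\to a_j(w)\to b_j(w)\to w'$. Give these arcs value $1/k$.
2. For each $w$, add the directed *ring* $b_1(w)\to a_1(w)\to b_2(w)\to\cdots\to a_k(w)\to b_1(w)$. Give its arcs value $1-1/k$.

Call the resulting vector $x$ the *lift* of $H_1,\dots,H_k$.

**Lemma 3.1** *The lift is feasible. It is the unique optimum for a cost function $c_1$ with values in $[1,2]$, which in particular satisfies the triangle inequality.*

**Proof:** The degree constraints hold by inspection. Consider a nonempty $U\subsetneq V$. If $U$ separates two vertices of $W$, all $k$ subdivided cycles leave $U$. Otherwise, since $x$ is a circulation, we may pass to the complement and assume $U\cap W=\emptyset$. Then $U$ meets some ring. If it contains that ring, all $k$ subdivided cycles again leave $U$. If not, the ring and at least one subdivided cycle leave $U$. In every case $x(\delta^+(U))\ge1$.

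Let $c_1$ be $1$ on the two arcs within each pair $\{a_j(w),b_j(w)\}$, let it be $3/2$ on the rest of the support of $x$, and let it be $2$ elsewhere. A feasible $x'$ has total value at most $1$ within each pair. Hence $c_1(x')\ge(3n-kN)/2$. Equality holds exactly when every pair has total value $1$ and $x'$ vanishes outside the support of $x$. The lift has these properties.

Suppose that $x'$ has them too. Fix $w$, and let $q_j=x'(a_j,b_j)$, so that $x'(b_j,a_j)=1-q_j$. The degree constraints at $a_j$ give $x'(w,a_j)=q_j$ and $x'(a_j,b_{j+1})=1-q_j$. The out-degree constraint at $b_j$ gives value $q_j$ to its arc into $W$. The in-degree constraint at $b_{j+1}$ gives $q_{j+1}=q_j$. Finally, the out-degree constraint at $w$ gives $q_j=1/k$. Thus $x'=x$. □

The *cluster* $C_w$ consists of $w$ and its ring. For $S\subseteq W$, let $\hat S=\bigcup_{w\in S}C_w$. Each arc $(w,w')$ of $H_j$ has its own *external edge* $e_j(w)=\{b_j(w),w'\}$, of $y$-value $1/k$. No other edges join different clusters. If $\mathrm{cut}_H(S)$ counts the arcs of $H$ with exactly one end in $S$, then
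$$y(\delta(\hat S))=\frac1k\sum_{j=1}^k\mathrm{cut}_{H_j}(S).\tag{2}$$
Call the family of cycles *balanced* if $\mathrm{cut}_{H_j}(S)\le6\,y(\delta(\hat S))$ for all $j$ and $S$. All three families that we use are balanced.

**Lemma 3.2** *The lift of a balanced family with $n\ge17$ has a random spanning tree that is always $17$-thin and has marginals $z/2\le p\le y$.*

**Proof:** In each cluster, take all the edges $\{a_j,b_j\}$, all but one of the edges $\{a_j,b_{j+1}\}$, and one of the spokes $\{w,a_j\}$. Then choose one cycle $H_j$ and take all but one of its external edges. Make every choice uniformly at random. The result is a spanning tree, with marginals $y_e$ inside clusters and $(1-1/N)y_e$ on external edges.

Fix $U$, put $Y=y(\delta(U))$, and let $g$ be the number of clusters split by $U$. The tree always crosses $U$ inside each split cluster, so taking expectations gives $g\le Y$. At most $g$ chosen spokes cross $U$. The other edges inside clusters have $y_e\ge1/2$, so at most $2Y$ of them cross.

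Let $S=U\cap W$. An edge $e_j(w)$ can belong to exactly one of $\delta(U)$ and $\delta(\hat S)$ only if $C_w$ is split. Hence $y(\delta(\hat S))\le Y+g\le2Y$, and at most $\mathrm{cut}_{H_j}(S)+g\le13Y$ chosen external edges cross $U$. The total is at most $16Y\le17z(\delta(U))$. □

## 4 Negative Correlation and the Sharp Constant

We first treat the two hypotheses of [2]. The condition $p\le y$ below includes exact preservation of $z$. It also includes the approximate distributions of [2, Theorem 5.2] with accuracy $\varepsilon\le1/n$.

**Theorem 4.1** *There is an infinite family of ATSP instances, each with a unique Held-Karp optimum, on which every negatively correlated random spanning tree with $p\le y$ has thinness at least $(1-o(1))L$ with high probability.*

**Proof:** Let $t$ be large, $k=t\lceil\log t\rceil$ and $M=(2k)^t$. The set $W$ consists of $M$ blocks, each with vertices labeled $w_0,\dots,w_t$. The *standard cycle* $H_0$ visits the blocks in turn, each in the order $w_t,w_{t-1},\dots,w_0$. For $1\le j\le t$, obtain $H_j$ from $H_0$ by moving $w_j$ to the position just after $w_0$ in every block. Let $H_{t+1},\dots,H_k$ be copies of $H_0$. Take the lift of $H_1,\dots,H_k$, with cost $c_1$. Then $\log n=(1+o(1))t\log t$, so $t=(1+o(1))L$.

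The cycle $H_j$ can be traced along $H_0$ with one backward excursion per block, using each edge at most three times. Thus
$$\mathrm{cut}_{H_j}(S)\le3\,\mathrm{cut}_{H_0}(S).\tag{3}$$
At least half of the cycles are standard, so the family is balanced.

Fix a block, and let $S_j=\{w_0,\dots,w_j\}$. Every one of the $k$ cycles visits $S_j$ consecutively. By (1) and (2),
$$y(E(\hat S_j))=|\hat S_j|-1.$$
For $1\le j\le t$, let $P_j$ be the set of external edges between $C_{w_j}$ and $\hat S_{j-1}$. Each cycle contributes exactly one edge to $P_j$, so $|P_j|=k$. The edge contributed by $H_j$ is $e_j(w_0)$.

The tree has at most $|\hat S_j|-1$ edges inside $\hat S_j$. If it has that many, it connects $\hat S_j$ and so meets $P_j$. By Markov's inequality,
$$\Pr[T\cap P_j=\emptyset]\le\sum_{e\in E(\hat S_j)}(y_e-p_e).$$
The differences $y_e-p_e$ are nonnegative, and their sum over $E$ is $n-(n-1)=1$. For fixed $j$, the sets $E(\hat S_j)$ of different blocks are disjoint. So, if $\varepsilon_i$ is the probability that $T$ misses some $P_j$ of block $i$, then
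$$\sum_{i=1}^M\varepsilon_i\le t.$$

Call a block *full* if $T$ contains all of its edges $e_1(w_0),\dots,e_t(w_0)$. These form one of the $k^t$ transversals of $P_1,\dots,P_t$. In block $i$, the tree contains some transversal with probability $1-\varepsilon_i$. By negative correlation, it contains any given one with probability at most $k^{-t}$. A union bound over the other transversals gives
$$\Pr[\text{block }i\text{ is full}]\ge1-\varepsilon_i-(k^t-1)k^{-t}=k^{-t}-\varepsilon_i.$$

Let $Z$ count the full blocks, and put $\mu=Mk^{-t}=2^t$. We have $\mu-t\le\mathrm E[Z]\le\mu$. Negative correlation also gives $\mathrm E[Z(Z-1)]\le\mu^2$. Therefore
$$\mathrm E[(Z-\mu)^2]\le\mu^2+\mu-2\mu(\mu-t)+\mu^2=(2t+1)\mu,$$
and $\Pr[Z\le1]=O(t2^{-t})$.

Suppose that blocks $i<i'$ are full. Let $S$ be the segment of $H_0$ from $w_0$ of block $i$ to $w_1$ of block $i'$. All $2t$ edges that make these blocks full lie in $\delta(\hat S)$. By (2) and (3), $z(\delta(\hat S))\le2+4t/k=2+o(1)$. The thinness is thus at least $(1-o(1))t$. □

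For the matching upper bound we repeat the argument of [2] with sharper constants. We use the cut-counting theorem [11]: for an absolute constant $K$ and every real $\rho\ge1$, a connected weighted graph has at most $Kn^{2\rho}$ cuts of value at most $\rho$ times the minimum.

**Theorem 4.2** *Fix $\eta>0$. For every feasible $x$, every negatively correlated random spanning tree with $p\le2z$ is $(1+2\eta)L$-thin with high probability.*

**Proof:** Let $\beta=(1+2\eta)L$. For a cut $C$,
$$\mathrm E\big[\beta^{|T\cap C|}\big]=\sum_{F\subseteq C}(\beta-1)^{|F|}\Pr[F\subseteq T]\le\exp(2\beta z(C)).$$
Since $\beta(\log\beta-2)=(1+2\eta-o(1))\log n$, Markov's inequality gives, for large $n$,
$$\Pr[|T\cap C|>\beta z(C)]\le n^{-(1+\eta)y(C)}.$$
List the cuts $C_1,C_2,\dots$ by nondecreasing value. Then $y(C_i)\ge2$ and $i\le Kn^{y(C_i)}$. The total failure probability is at most
$$n^{-\eta}\sum_{i\ge1}(K/i)^{1+\eta/2}=O(n^{-\eta}).\qquad\square$$

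## 5 Concentration and the Cost of Eulerian Augmentation

We now replace negative correlation by weak forms of concentration. For $F\subseteq E$, write $\mu_F=\mathrm E|T\cap F|$. For a parameter $\kappa\ge1$, consider the conditions
$$\mathrm{Var}\,|T\cap F|\le\kappa\mu_F\quad\text{for all }F,\tag{V}$$
$$\Pr[|T\cap F|\le\mu_F/2]\le\exp(-\mu_F/\kappa)\quad\text{for all }F.\tag{C}$$
Pairwise negative correlation implies (V) with $\kappa=1$. Condition (C) holds with constant $\kappa$ under negative association [8], for swap rounding [6], and for the spanning tree rounding of [3].

As in [2], we obtain $\vec T$ by giving each edge its cheapest orientation in the support of $x$. A *shortcutting* of a closed spanning walk retains one visit to each vertex. We write $\mathsf{OPT}$ for the cost of an optimal tour.

**Theorem 5.1** *There is an infinite family of ATSP instances, each with a unique Held-Karp optimum and a chain of cuts of $z$-value at most $4$, with the following property. Fix $\kappa$, and let $T$ be a random spanning tree with $p\ge z/2$ that satisfies (V) or (C). Then, with high probability:*

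1. *$T$ has at least $d$ edges in some cut of the chain.*
2. *Every Eulerian directed multigraph containing $\vec T$ costs at least $(\frac12-o(1))\,d\cdot\mathsf{OPT}$. Each of its Eulerian walks has a shortcutting that obeys the same lower bound.*

*Here $d=(1-o(1))\sqrt L$ under (V), and $d=(\frac12-o(1))L$ under (C).*

For a large integer $h$, let $W=\{o,o'\}\cup\{0,1,\dots,2^h\}$. The standard cycle is $H_0=(o,0,1,\dots,2^h,o')$. For $1\le j\le h$, the cycle $H_j$ visits $o$, then the multiples of $2^j$ in increasing order, then $o'$, and then the remaining integers in increasing order. Add $h$ copies of $H_0$, so that $k=2h$, and take the lift. Note that $h=(1+o(1))\log_2n$.

Every $H_j$ winds at most twice around $H_0$, and half of the cycles are standard, so the family is balanced. Our chain consists of the sets $U_q=\hat S_q$, where $S_q=\{o,o',0,\dots,q\}$ and $0\le q<2^h$. Each cycle leaves $S_q$ at most twice, so $z(\delta(U_q))\le4$.

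For $j\ge1$, a dyadic interval $[i2^j,(i+1)2^j]$ corresponds to an arc of $H_j$. Call the external edge of this arc the *chord* of the interval. Each chord has $p_e\ge z_e/2\ge1/(4k)$.

Given positive integers $r$ and $d$ with $rd\le h-1$, put $B=2^r-1$ and form a hierarchy of intervals of depth $d$. Its root is $[0,2^h]$. The children of an interval are the first $B$ of its $2^r$ equal parts. An internal node is *poor* if fewer than $B/(8k)$ of its children have their chords in $T$. This threshold is at most half of the expected number.

**Lemma 5.2** *Suppose that each internal node is poor with probability at most $\theta$. Then, with probability at least $1-(8k)^d\theta$, some root-to-leaf path has the chords of all its $d$ non-root nodes in $T$.*

**Proof:** Given $T$, start a random walk at the root. Stop at a leaf or at a poor node. At any other node, move to a uniformly random child whose chord is in $T$.

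Whatever $T$ is, the walk reaches a given node of depth $i$ with probability at most $(8k/B)^i$. There are $B^i$ such nodes. Averaging over $T$, the walk stops at a poor node with probability at most
$$\sum_{i<d}B^i\,\theta\,(8k/B)^i\le(8k)^d\theta.$$
Otherwise it follows a path of the required kind. □

**Proof: [Theorem 5.1]** We choose $r$ and $d$ so that $\theta\le(16k)^{-d}$. The path of Lemma 5.2 then exists with probability at least $1-2^{-d}$.

Under (V), Chebyshev's inequality gives $\theta\le16\kappa k/B$. It suffices to take
$$r=\left\lceil\log_2\big(1+\kappa(16k)^{d+1}\big)\right\rceil.\tag{4}$$
The largest $d$ with $rd\le h-1$ is $(1-o(1))\sqrt{h/\log_2h}=(1-o(1))\sqrt L$.

Under (C), we have $\theta\le\exp(-B/(4\kappa k))$. Take $r=\lceil\log_2(h^2\log h)\rceil$ and $d=\lfloor(h-1)/r\rfloor=(\frac12-o(1))L$. Then $B/(4\kappa k)=\Omega(h\log h)$, which exceeds $d\log(16k)=O(h)$.

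Suppose that the path exists, and let $q$ be the left endpoint of its last interval. All $d$ chords cross $U_q$, which proves the first assertion.

It remains to define the costs. Give the vertices of $C_i$ position $i$, and those of $C_o\cup C_{o'}$ position $-1$. For $u\ne v$, let $c_0(u,v)=0$ if $v\notin\{o,o'\}$ and the position of $u$ is at most that of $v$. Otherwise let $c_0(u,v)=1$. The zero-cost relation is transitive, so $c_0$ satisfies the triangle inequality. Set
$$c=c_0+c_1/n^2.$$

Every feasible solution has $c_0$-cost at least $2$, because it must enter $o$ and $o'$. The lift has $c_0$-cost exactly $2$. By Lemma 3.1, it is the unique optimum for $c$. Visiting $o$, then $o'$, and then all other vertices by nondecreasing position shows that $\mathsf{OPT}\le2+2/n$.

The $d$ chords are oriented out of $U_q$, since only that orientation lies in the support. Any Eulerian multigraph containing them has at least $d$ arcs entering $U_q$. Each such arc costs at least $1$, so the total is at least $d\ge(\frac12-o(1))\,d\cdot\mathsf{OPT}$.

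Finally, these chords are vertex-disjoint. Their tails are ring vertices belonging to different cycles $H_j$. Their heads are distinct vertices of $W$, because we omitted the last part of every interval. In any Eulerian walk, we can therefore retain the two visits at the ends of one traversal of each chord. The resulting tour contains all $d$ chords, and so it also costs at least $d$. □

The proof also shows that constant thinness requires polynomially large variance.

**Corollary 5.3** *Fix $\alpha\ge1$. On all sufficiently large instances of Theorem 5.1, if a random tree with $p\ge z/2$ is always $\alpha$-thin on the chain, then some $F$ has $\mathrm{Var}\,|T\cap F|>n^{1/(8\alpha+2)}\mu_F$.*

**Proof:** Otherwise (V) holds with $\kappa=n^{1/(2d)}$, where $d=\lfloor4\alpha\rfloor+1$. The choice (4) has $rd\le h/2+O(\log h)\le h-1$. So, with positive probability, some cut of the chain contains at least $d>4\alpha$ tree edges, a contradiction. □

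## 6 Negative Association without Margin Preservation

In this section the marginals only need to be small. We first prove the degree theorem announced in Section 1.2.

**Theorem 6.1** *Let $T$ be a negatively associated random subset of a finite set, with $|T|$ constant. Suppose that part of the ground set is identified with the edge set $\Gamma$ of a simple graph on $N$ vertices, and that $m:=\sum_{e\in\Gamma}p_e\ge N/4$. For an integer $t\ge1$, put*
$$R=(33t)^2,\qquad\Lambda=R^{64t+1},\qquad\theta=\Lambda^{-2t}/36.$$
*If $p_e\le\theta$ for all $e\in\Gamma$, then*
$$\Pr[T\cap\Gamma\text{ has maximum degree at most }t]\le\frac{2^{14}}{\theta^4N}.$$
*If, in addition, $T$ is negatively associated conditioned on $e\in T$, for every $e\in\Gamma$ with $p_e>0$, then the same holds with $\Lambda=R$.*

We begin with a normalization. Discard the edges with $p_e=0$. At each vertex, divide the incident edges into groups of total marginal at most $1$, all but at most one of which have total at least $1/2$. This can be done greedily, since $p_e\le1/2$. Make each group a separate vertex. The graph stays simple, the maximum degree of $T\cap\Gamma$ does not increase, and there are now at most $N+4m\le8m$ vertices.

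Let $D_v$ be the degree of $v$ in $T\cap\Gamma$. Then $\mathrm E[D_v]\le1$, and $\mathrm E[D_v^2]\le2$ by pairwise negative correlation. For $s\ge1$ and $e\in\delta(v)$, define
$$G_v(s)=\mathrm E\big[s^{\min(t,D_v)}\big],\qquad G_{v,e}(s)=\mathrm E\big[s^{\min(t,D_v-1)}\,\big|\,e\in T\big].$$
When an edge $e=\{u,v\}$ is under discussion, we write
$$D'_u=D_u-1_e,\quad D'_v=D_v-1_e,\quad X=\min(t,D'_u),\quad Y=\min(t,D'_v).$$
Because the graph is simple, $D'_u$, $D'_v$ and $1_e$ depend on disjoint sets of edges.

**Lemma 6.2** *Apart from a set of edges of total marginal at most $m/8$, every edge $e=\{u,v\}$ satisfies*
$$G_u(s)\,G_v(s)\le2s\,\mathrm E\big[s^{X+Y}\,\big|\,e\in T\big]\qquad\text{for all }1\le s\le\Lambda.\tag{5}$$

**Proof:** We first show that $X$ and $Y$ are nearly independent for most edges. Let $\gamma_e=-\mathrm{Cov}(D'_u,D'_v)\ge0$. The covariances of distinct edges are nonpositive, and $\mathrm{Var}\,|T\cap\Gamma|\ge0$. Summing over unordered pairs of distinct edges therefore gives
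$$\sum_{\{f,g\}\subseteq\Gamma}|\mathrm{Cov}(1_f,1_g)|\le m/2.$$
A pair $\{f,g\}$ contributes to $\gamma_e$ at most once, and only if $e$ joins an end of $f$ to an end of $g$. There are at most four such edges $e$, so $\sum_e\gamma_e\le2m$. Hence the edges with $\gamma_e>16\theta$ number at most $m/(8\theta)$, and have total marginal at most $m/8$. These are the exceptions.

Fix any other edge, and let $\varphi(j)=s^{\min(t,j)}$. Both $\varphi(j)$ and $s^tj-\varphi(j)$ are nondecreasing on the nonnegative integers. Two applications of negative association give
$$\mathrm{Cov}(\varphi(D'_u),\varphi(D'_v))\ge s^t\,\mathrm{Cov}(D'_u,\varphi(D'_v))\ge-s^{2t}\gamma_e.$$
Also $0\le G_u(s)-\mathrm E[s^X]\le\theta s^t$, and likewise for $v$. It follows that
$$G_u(s)G_v(s)\le\mathrm E[s^{X+Y}]+18\theta s^{2t}\le2\,\mathrm E[s^{X+Y}].\tag{6}$$

Now let $T'$ have the law of $T$ conditioned on $e\in T$. By negative association, every nondecreasing function has expectation on $T'\setminus\{e\}$ at most its expectation on $T\setminus\{e\}$. By Strassen's theorem [18], this is equivalent to the existence of a coupling with $T'\setminus\{e\}\subseteq T\setminus\{e\}$.

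Since $|T'|=|T|$, exactly one element of $T$ is missing from $T'\setminus\{e\}$ in this coupling. That element counts toward at most one of $D'_u$ and $D'_v$. So $X+Y$ drops by at most $1$ in passing from $T$ to $T'$, and
$$\mathrm E[s^{X+Y}]\le s\,\mathrm E[s^{X+Y}\mid e\in T].$$
Together with (6), this proves (5). □

**Proof: [Theorem 6.1]** Call $v$ *heavy* if $\mathrm E[D_v\,1_{D_v>t}]>\theta$, and *light* otherwise. For a light $v$ and $1\le s\le\Lambda$,
$$\sum_{e\in\delta(v)}p_e\,G_{v,e}(s)=\mathrm E\big[D_v\,s^{\min(t,D_v-1)}\big]\le\frac ts\,G_v(s)+\theta s^t\le\frac{2t}s\,G_v(s).\tag{7}$$
The last step uses $\theta s^{t+1}\le1\le G_v(s)$.

We claim that at least $m/8$ vertices are heavy. To prove this, we will mark at most $m/4$ vertices and define numbers $\psi_{v,e}\ge0$ such that
$$\psi_{u,e}\,\psi_{v,e}\ge\tfrac14\quad\text{for every }e=\{u,v\}\text{ satisfying (5)},\tag{8}$$
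$$\sum_{e\in\delta(v)}p_e\,\psi_{v,e}\le\frac{2t}{\sqrt R}\quad\text{for every light unmarked }v.\tag{9}$$

*The case in which conditioning preserves negative association.* Mark no vertices, and put
$$\psi_{v,e}=\sqrt R\;G_{v,e}(R)/G_v(R).$$
Here $\mathrm E[R^{X+Y}\mid e\in T]\le G_{u,e}(R)G_{v,e}(R)$. Thus (5) gives (8), and (7) gives (9), both with $s=R$.

*The general case.* We first select a suitable scale $s$. For $s\ge R$, define
$$Q_v(s)=\frac{G_v(sR)\,G_v(s/R)}{G_v(s)^2}.$$
By the Cauchy–Schwarz inequality, $Q_v(s)\ge1$. On the other hand,
$$\prod_{i=1}^{64t}Q_v(R^i)=\frac{G_v(R^{64t+1})}{G_v(R^{64t})}\cdot\frac{G_v(1)}{G_v(R)}\le R^t.$$
So each vertex has $Q_v(R^i)>\sqrt R$ for at most $2t$ of these indices. By averaging, there is an index $i$ for which this happens at no more than $8m\cdot2t/(64t)=m/4$ vertices. Mark those vertices, set $s=R^i$, and put
$$\psi_{v,e}=s\,\frac{G_{v,e}(sR)\,G_v(s/R)}{G_v(s)^2}.$$
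By (7) at $sR\le\Lambda$, the sum in (9) is at most $(2t/R)\,Q_v(s)$. This proves (9).

Next, apply negative association to the nondecreasing functions $1_e\cdot(sR)^X$ and $(s/R)^Y$. After division by $p_e$, we get
$$\mathrm E\big[(sR)^X(s/R)^Y\,\big|\,e\in T\big]\le G_{u,e}(sR)\,G_v(s/R).$$
The same holds with the two endpoints exchanged. By Cauchy–Schwarz,
$$\mathrm E\big[s^{X+Y}\,\big|\,e\in T\big]^2\le G_{u,e}(sR)\,G_v(s/R)\,G_{v,e}(sR)\,G_u(s/R).$$
Squaring (5) now proves (8).

*Proof of the claim.* Suppose that fewer than $m/8$ vertices are heavy. Let $\Gamma'$ consist of the edges that satisfy (5) and have both ends light and unmarked. Since $\mathrm E[D_v]\le1$, these edges have total marginal at least $m-m/8-m/8-m/4=m/2$. By (8), $\psi_{u,e}+\psi_{v,e}\ge1$ on $\Gamma'$. Hence, by (9),
$$\frac m2\le\sum_{e=\{u,v\}\in\Gamma'}p_e(\psi_{u,e}+\psi_{v,e})\le8m\cdot\frac{2t}{\sqrt R}=\frac{16m}{33},$$
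a contradiction.

*From heavy vertices to large degrees.* For a heavy $v$, Cauchy–Schwarz and $\mathrm E[D_v^2]\le2$ give $\Pr[D_v>t]\ge\theta^2/2$. So the number $Z$ of vertices with $D_v>t$ has $\mathrm E[Z]\ge\theta^2m/16$.

The events $D_u>t$ and $D_v>t$ have nonpositive covariance when $u$ and $v$ are distinct and nonadjacent. If $e=\{u,v\}$ is an edge, then
$$\Pr[D_u>t,\ D_v>t]\le p_e+\Pr[D'_u>t,\ D'_v>t]\le p_e+\Pr[D_u>t]\Pr[D_v>t].$$
Thus $\mathrm{Var}\,Z\le8m+2m$. By Chebyshev's inequality,
$$\Pr[Z=0]\le\frac{2560}{\theta^4m}\le\frac{2^{14}}{\theta^4N}.\qquad\square$$

Negative correlation would not suffice in Theorem 6.1. A uniformly random matching of size $\ell$ in $K_{2\ell,2\ell}$ has marginals $1/(4\ell)$ and maximum degree $1$. It is negatively correlated, since it contains a given matching of size $j\le\ell$ with probability
$$\prod_{i=0}^{j-1}\frac{\ell-i}{(2\ell-i)^2}\le(4\ell)^{-j}.$$

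We finish by applying the theorem to the external edges of a lift.

**Theorem 6.3** *There is an infinite family of ATSP instances, each with a unique Held-Karp optimum, on which every negatively associated random spanning tree with $p\le n^{1/3}z$ has thinness $\Omega(\sqrt L)$ with high probability. If the tree also remains negatively associated when conditioned to contain any one edge, the bound is $\Omega(L)$. This covers every strongly Rayleigh distribution with $p\le n^{1/3}z$.*

**Proof:** Let $N=2k+1$ be a large prime, and let $W=\mathbb Z_N$. For $1\le j\le k$, let $H_j$ consist of the arcs $w\to w+j$. Take the lift, with cost $c_1$. Then $n=N^2$, and every two clusters are joined by exactly one external edge. The family is balanced, because
$$\mathrm{cut}_{H_j}(S)\le2\min(|S|,N-|S|)\le2|S|(N-|S|)/k=2\,y(\delta(\hat S)).$$

Identify the external edges with the edge set $\Gamma$ of $K_N$. Every spanning tree has $n-1$ edges, at least $N-1$ of which lie in $\Gamma$. For $e\in\Gamma$, we have $p_e\le n^{1/3}/k\le3N^{-1/3}\le N^{-1/5}$.

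Apply Theorem 6.1 with the largest $t$ for which $\theta\ge N^{-1/5}$. In general $\log(1/\theta)=\Theta(t^2\log t)$, so $t=\Theta(\sqrt L)$. Under the conditioning hypothesis, $\log(1/\theta)=\Theta(t\log t)$, so $t=\Theta(L)$. With probability $1-O(N^{-1/5})$, some cluster has more than $t$ tree edges in its cut. Since $z(\delta(C_w))\le2$, the thinness exceeds $t/2$. □
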